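# A Short Proof of Coefficient Recovery for Robust Multi-Factor Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The RMFP algorithm fits several corrupted regression problems by alternating least squares with heuristic hard thresholding. Its recovery theorem, stated for the global consensus strategy, asserts geometric convergence to the noise level when $\varphi_{\alpha,\gamma}/\sqrt{\zeta_\alpha}<1/2$. This paper gives a short, self-contained proof, based on the fact that every retained residual is at most four times a fixed order statistic. The original main text defines neither $\alpha$ nor $\varphi_{\alpha,\gamma}$. We take $\alpha n$ to be a lower bound on the sizes of the fitted sets and allow every $\varphi_{\alpha,\gamma}\ge\frac12\sqrt{5\kappa_\gamma}$, where $\gamma$ is the corrupted fraction and $\zeta_\alpha,\kappa_\gamma$ are the subset convexity and smoothness constants. The number 5 cannot be replaced by a smaller absolute constant. The bound holds for all computed iterates, and the returned estimate has the target accuracy when the stopping tolerance is suitably scaled.

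## 1 INTRODUCTION

Personality scores collected online may be corrupted by careless or dishonest answers. Robust Multi-Factor Personality Prediction (RMFP) [1] fits one linear model per trait, discards samples with large residuals, and refits on the samples that the traits jointly accept. Theorem 1 of [1] states that, under global consensus, the error of each factor is at most $\epsilon+C\|\boldsymbol\varepsilon\|_2/\sqrt n$ after $O\big(\log_{1/\eta}\frac{\|\boldsymbol u\|_2}{\sqrt n\epsilon}\big)$ iterations. Here $\boldsymbol u$ is the corruption and $\boldsymbol\varepsilon$ is the dense noise.

A proof faces three difficulties. 1) **An adaptive threshold.** The algorithm may keep more samples than are clean, so the usual exchange of retained corrupted samples for discarded clean ones is unavailable. 2) **Interaction among factors.** Each factor is fitted on a set that the others help to choose. 3) **Unspecified parameters.** The main text of [1] does not define $\varphi_{\alpha,\gamma}$, $\alpha$ or $\eta$, so the statement must be completed before it can be proved.

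This paper makes the following contributions.

- **Replacing the residual-sum lemma by an entrywise bound.** If $s\le n/5$ samples are corrupted, there are $s$ clean residuals that each dominate every retained residual up to a factor of 4. This property survives the removal of samples, so the other factors need no attention.
- **Proving recovery from two linear inequalities.** If the fitted sets have at least $\alpha n$ samples and $5\kappa_\gamma<\zeta_\alpha$, one inequality for fitting and one for thresholding give a contraction with explicit constants, dense noise included.
- **Showing that the conditions are needed.** Examples show that the constant 5 is optimal, that the link between $\alpha$ and the fitted sets cannot be dropped, and that the stopping tolerance cannot in general equal the target accuracy.

Section 2 discusses earlier arguments. Sections 3 and 4 recall the model and the algorithm. Section 5 contains the entire proof, Section 6 gives the examples, and Section 7 concludes.

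## 2 RELATED WORK

Three lines of work bear on the proof.

**Thresholding to a prescribed size:** Bhatia, Jain and Kar [2] introduced subset strong convexity and smoothness to analyze TORRENT. We borrow their change of coordinates, their formula for the least squares error, and the idea of charging retained corruption to a small set of clean samples. Their proof solves a quadratic inequality and treats dense noise separately. Shen and Sanghavi [3] contract the coefficient error directly, as we do. Both algorithms take the number of retained samples as an input.

**Heuristic hard thresholding:** The adaptive rule is due to Zhang, Zhao, Boedihardjo and Lu [4], and a single-response version of the recovery theorem is stated in [5]. The analysis in [1] rests on a lemma that bounds the sum of squared residuals on the retained set by $\lambda$ times the sum on the whole clean set. In our notation, $\lambda=1+128\gamma/(1-2\gamma)$. The argument for that lemma in [6] bounds the largest retained residual and then passes to sums, in two cases according to whether the estimated set is larger than the clean set. We also bound the largest retained residual, but use neither that lemma nor the comparison of set sizes. The supplements to [1] and [5], which contain their proofs, were not available to us, so our comparisons concern the main texts.

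**Quantile methods:** Haddock, Needell, Rebrova and Swartworth [7] control accepted corrupted equations through a residual quantile, which is in turn controlled by clean equations. Our Lemma 1 shows that this idea applies to the heuristic rule, although that rule is given no quantile.

## 3 PROBLEM SETTING

Let $X=[\boldsymbol x_1,\dots,\boldsymbol x_n]\in\mathbb R^{p\times n}$ with $n\ge2$. The response of factor $m\in[M]$ is

$$\boldsymbol y^{(m)}=X^T\boldsymbol\beta_*^{(m)}+\boldsymbol u^{(m)}+\boldsymbol\varepsilon^{(m)},\qquad \|\boldsymbol u^{(m)}\|_0\le\gamma n. \tag{1}$$

Thus $\gamma$ is the corrupted fraction, as in Theorem 1 of [1]. (Lemma 1 of [1] uses the same letter for the clean fraction.) The goal is to recover each $\boldsymbol\beta_*^{(m)}$. In [1] the noise is Gaussian and the corruption vectors share a support. We need neither assumption.

A subscript $S\subseteq[n]$ selects columns of a matrix or entries of a vector. All norms $\|\cdot\|$ are Euclidean or spectral, and the levels $\alpha,\gamma$ are multiples of $1/n$.

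## 4 RMFP MODEL

### 4.1 Corruption Estimation

For $\boldsymbol r\in\mathbb R^n$, let $a_1\le\dots\le a_n$ be the magnitudes of its entries. Put $\mu_j=(a_1^2+\dots+a_j^2)/j$ and $k=\lceil n/2\rceil$, and define

$$\tau_o\in\arg\min_{k<\tau\le n}\big|a_\tau^2-\mu_{\tau-k}\big|, \tag{2}$$

$$h=\max\Big\{\tau\le n:\ a_\tau\le\frac{2\tau}{\tau_o}a_{\tau_o}\Big\}. \tag{3}$$

The range in (2) is the one on which $\mu_{\tau-k}$ is defined.

**DEFINITION 1. Heuristic Hard Thresholding.** *The set $\mathcal H(\boldsymbol r)$ consists of the indices of the $h$ entries of smallest magnitude.*

All ties may be broken arbitrarily. Since $\tau_o$ is feasible in (3), we have $h>k$.

### 4.2 Algorithm of RMFP

Initially $S_0=[n]$ and every factor is active. For $t=0,1,\dots$, each active factor computes

$$\boldsymbol\beta_{t+1}^{(m)}=(X_{S_t}X_{S_t}^T)^{-1}X_{S_t}\boldsymbol y_{S_t}^{(m)},\qquad \boldsymbol r_{t+1}^{(m)}=\boldsymbol y^{(m)}-X^T\boldsymbol\beta_{t+1}^{(m)},\qquad S_{t+1}^{(m)}=\mathcal H(\boldsymbol r_{t+1}^{(m)}).$$

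Global consensus then sets $S_{t+1}=\bigcap_m S_{t+1}^{(m)}$.

Once two residual vectors exist ($t\ge1$), a factor stops if $\big\||\boldsymbol r_{t+1}^{(m)}|-|\boldsymbol r_t^{(m)}|\big\|<n\delta$, where $\delta$ is the tolerance and $|\cdot|$ acts entrywise. A stopped factor keeps its last estimate and set.

## 5 RECOVERY ANALYSIS

### 5.1 Statements

**LEMMA 1.** *Let $D\subseteq[n]$ have size $s\le n/5$, and let $\boldsymbol r\in\mathbb R^n$. There is a set $T\subseteq[n]\setminus D$ of size $s$ such that $|r_i|\le4|r_{i'}|$ for all $i\in\mathcal H(\boldsymbol r)$ and $i'\in T$. In particular, $\|\boldsymbol r_B\|\le4\|\boldsymbol r_T\|$ for every $B\subseteq\mathcal H(\boldsymbol r)\cap D$.*

**DEFINITION 2. SSC and SSS Properties [2].** *A matrix $\tilde X$ has Subset Strong Convexity at level $\alpha$ with constant $\zeta_\alpha>0$ if $\tilde X_S\tilde X_S^T\succeq\zeta_\alpha I$ whenever $|S|=\alpha n$. It has Subset Strong Smoothness at level $\gamma$ with constant $\kappa_\gamma$ if $\tilde X_S\tilde X_S^T\preceq\kappa_\gamma I$ whenever $|S|=\gamma n$.*

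These are the eigenvalue forms of the conditions in [1]. The first bound passes to larger sets and the second to smaller sets.

**THEOREM 1.** *Assume (1). Let $\Sigma_0$ be positive definite, and let $\tilde X=\Sigma_0^{-1/2}X$ have SSS at level $\gamma$ and SSC at level $\alpha$, where $\alpha n$ is a lower bound on the sizes of the sets on which RMFP with global consensus fits. Let $\varphi_{\alpha,\gamma}$ be any positive number with $\varphi_{\alpha,\gamma}\ge\frac12\sqrt{5\kappa_\gamma}$, and suppose that $\varphi_{\alpha,\gamma}/\sqrt{\zeta_\alpha}<\frac12$. Put*

$$\eta=\frac{4\varphi_{\alpha,\gamma}^2}{\zeta_\alpha}<1,\qquad \nu=\frac{\zeta_\alpha\lambda_{\min}(\Sigma_0)}{n},\qquad C=\frac{4}{(1-\eta)\sqrt\nu}.$$

*Then every computed iterate of every factor satisfies*

$$\|\boldsymbol\beta_t^{(m)}-\boldsymbol\beta_*^{(m)}\|\le\eta^{t-1}\frac{\|\boldsymbol u^{(m)}\|}{\sqrt{\nu n}}+\frac{C\|\boldsymbol\varepsilon^{(m)}\|}{\sqrt n}. \tag{4}$$

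*In particular, the error is at most $\epsilon+C\|\boldsymbol\varepsilon^{(m)}\|/\sqrt n$ once $t\ge1+\log_{1/\eta}\frac{\|\boldsymbol u^{(m)}\|}{\sqrt{\nu n}\,\epsilon}$.*

This count is $\log_{1/\eta}\frac{\|\boldsymbol u^{(m)}\|}{\sqrt n\epsilon}$ plus a constant depending only on $\eta$ and $\nu$. Dependence on the scale $\nu$ is unavoidable, because rescaling $X$ rescales the coefficients. For $M=1$, the size condition holds automatically for every $\alpha\le1/2$.

A factor may stop before reaching this count. The same inequalities cover that case.

**COROLLARY 1.** *Under the assumptions of Theorem 1, if $\delta\le\epsilon/(C\sqrt n)$, then any factor that stops has error at most $\epsilon+C\|\boldsymbol\varepsilon^{(m)}\|/\sqrt n$.*

### 5.2 Proof of Lemma 1

We may assume $s\ge1$. Put $q=n-2s+1$, $l=q-k$ and $j=\tau_o-k$. Since $s\le n/5$, we have $l>n/10$, so $k<q\le n$.

At least $s$ of the $2s$ entries ranked $q,\dots,n$ lie outside $D$. Let $T$ consist of $s$ of them. It remains to show $a_h\le4a_q$. By (3), $a_h\le(2n/\tau_o)a_{\tau_o}$, so it suffices to prove

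$$a_{\tau_o}\le\frac{2\tau_o}{n}\,a_q. \tag{5}$$

If $\tau_o\le q$, this holds because $2\tau_o>n$. Otherwise $l<j\le n-k<q$. The expression inside the absolute value in (2) is nonnegative, so comparing $\tau_o$ with $q$ gives

$$a_{\tau_o}^2-a_q^2\le\mu_j-\mu_l\le\frac1j\sum_{i=l+1}^{j}a_i^2\le\Big(1-\frac lj\Big)a_q^2.$$

From $(j-2l)^2\ge0$ we get $1-l/j\le j/(4l)\le4j/n$. Hence $a_{\tau_o}\le\sqrt{1+4j/n}\,a_q\le(1+2j/n)a_q$. As $n+2j\le2\tau_o$, this proves (5). ∎

### 5.3 Proof of Theorem 1

Fix a factor and omit its superscript. Set

$$Z=\tilde X/\sqrt{\zeta_\alpha},\qquad \boldsymbol e_t=\sqrt{\zeta_\alpha}\,\Sigma_0^{1/2}(\boldsymbol\beta_t-\boldsymbol\beta_*),\qquad \theta=\sqrt{\kappa_\gamma/\zeta_\alpha}.$$

Then $5\theta^2\le\eta<1$ and $\boldsymbol r_t=\boldsymbol u+\boldsymbol\varepsilon-Z^T\boldsymbol e_t$. By SSC, $G_t:=Z_{S_t}Z_{S_t}^T\succeq I$. By SSS, $\|Z_A\|\le\theta$ whenever $|A|\le\gamma n$.

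Averaging $Z_AZ_A^T$ over all sets of size $\gamma n$ gives $\gamma I\preceq\gamma ZZ^T\preceq\theta^2I$, so $\gamma<1/5$. Choose $D\supseteq\operatorname{supp}(\boldsymbol u)$ of size $\gamma n$, and let $B=S_t\cap D$.

*Fitting.* The least squares update reads $\boldsymbol e_{t+1}=G_t^{-1}(Z_B\boldsymbol u_B+Z_{S_t}\boldsymbol\varepsilon_{S_t})$. Since $\|G_t^{-1}Z_{S_t}\|^2=\|G_t^{-1}\|\le1$,

$$\|\boldsymbol e_{t+1}\|\le\theta\|\boldsymbol u_B\|+\|\boldsymbol\varepsilon\|. \tag{6}$$

*Thresholding.* For $t\ge1$, global consensus gives $B\subseteq\mathcal H(\boldsymbol r_t)\cap D$. Take $T$ from Lemma 1. On each of $B$ and $T$, the vector $\boldsymbol r_t-\boldsymbol u$ has norm at most $\theta\|\boldsymbol e_t\|+\|\boldsymbol\varepsilon\|$. As $\boldsymbol u_T=0$,

$$\|\boldsymbol u_B\|\le\|(\boldsymbol r_t-\boldsymbol u)_B\|+4\|(\boldsymbol r_t)_T\|\le5\big(\theta\|\boldsymbol e_t\|+\|\boldsymbol\varepsilon\|\big). \tag{7}$$

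Substituting (7) into (6) and using $5\theta<3$ yields

$$\|\boldsymbol e_{t+1}\|\le\eta\|\boldsymbol e_t\|+4\|\boldsymbol\varepsilon\|.$$

By (6), $\|\boldsymbol e_1\|\le\|\boldsymbol u\|+\|\boldsymbol\varepsilon\|$. Therefore $\|\boldsymbol e_t\|\le\eta^{t-1}\|\boldsymbol u\|+4\|\boldsymbol\varepsilon\|/(1-\eta)$. Finally, $\|\boldsymbol e_t\|\ge\sqrt{\nu n}\,\|\boldsymbol\beta_t-\boldsymbol\beta_*\|$, which gives (4). ∎

### 5.4 Proof of Corollary 1

Suppose the factor stops on computing $\boldsymbol\beta_{t+1}$, and keep $B,T$ as above. On any index set, the norms of $\boldsymbol r_t$ and $\boldsymbol r_{t+1}$ differ by less than $n\delta$. Hence $\|(\boldsymbol r_{t+1})_B\|\le4\|(\boldsymbol r_{t+1})_T\|+5n\delta$, and (7) holds with $\boldsymbol r_{t+1},\boldsymbol e_{t+1}$ in place of $\boldsymbol r_t,\boldsymbol e_t$ and an added term $5n\delta$. By (6),

$$(1-\eta)\|\boldsymbol e_{t+1}\|\le4(\|\boldsymbol\varepsilon\|+n\delta).$$

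The coefficient error is thus at most $C\sqrt n\,\delta+C\|\boldsymbol\varepsilon\|/\sqrt n$. ∎

## 6 SHARPNESS OF THE CONDITIONS

This section justifies our reading of the statement in [1] and is not used in the proof. Every example has $p=1$, $\Sigma_0=1$ and true coefficients zero.

### 6.1 The Constant $\varphi_{\alpha,\gamma}$

We cannot confirm which formula the supplement of [1] uses, so Theorem 1 leaves $\varphi_{\alpha,\gamma}$ free. It covers, for instance, $2\sqrt{\kappa_\gamma}$ and $(1+\sqrt\lambda)\sqrt{\kappa_\gamma}$. A formula that is at least $\sqrt{\kappa_b}$ for some level $b\ge1/4$, such as that of a clean majority, leaves nothing to prove. Indeed, the averaging in Section 5.3 gives $\kappa_b\ge b\zeta_\alpha$, so the hypothesis never holds.

Conversely, *the theorem is false for $\varphi_{\alpha,\gamma}=c\sqrt{\kappa_\gamma}$ with any absolute constant $0<c<\sqrt5/2$.*

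To see this, choose a rational $\gamma\in(1/5,1/4)$ with $c^2\gamma<1/4$, and a large even $n$ with $\gamma n$ an integer. Take $M=1$ and no noise. Let $x_i=1-1/n$ for $i\le k+1$ and $x_i=1$ otherwise. Let $u_i=1$ on the last $\gamma n$ samples and $u_i=0$ elsewhere. Then $\kappa_\gamma=\gamma n$ and $\zeta_1=\sum_i x_i^2$. The first fit is $\rho=\kappa_\gamma/\zeta_1$, which tends to $\gamma$ as $n\to\infty$.

The residual magnitudes are $(1-1/n)\rho$ on the first $k+1$ samples, $\rho$ on the other clean samples, and $1-\rho$ on the corrupted ones. The objective in (2) vanishes only at $k+1$, so $\tau_o=k+1$. Thus $h=n$ whenever

$$1-\rho\le\frac{4(n-1)}{n+2}\,\rho,$$

which holds for large $n$ because $\gamma>1/5$. No sample is ever removed, so $\alpha=1$ is admissible, and $\varphi_{\alpha,\gamma}/\sqrt{\zeta_1}=c\sqrt\rho<1/2$ for large $n$. Yet every iterate has error $\rho>1/5$.

### 6.2 The Level $\alpha$

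*If the link between $\alpha$ and the fitted sets is dropped, the algorithm need not even be defined.*

Take $M=n\ge6$, $x_i=1$ and no corruption. Let $\boldsymbol\varepsilon^{(m)}$ be the $m$th unit vector. SSC holds at every positive level, and $\kappa_0=0$. The first residual of factor $m$ has magnitude $1-1/n$ at sample $m$ and $1/n$ elsewhere. Since $1-1/n>4/n$, Lemma 1 with $D=\{m\}$ shows that factor $m$ rejects sample $m$. Hence $S_1=\emptyset$.

The strict inequality survives small perturbations, so this failure also has positive probability under independent Gaussian noise.

### 6.3 The Stopping Tolerance

In [1], the letter $\epsilon$ denotes both the tolerance and the accuracy. *If the two are identified, the guarantee can fail for the returned estimate, however small $\kappa_\gamma/\zeta_\alpha$ is.*

Take $M=1$, $x_i=1$ and no noise. Let $K\ge12$ be an integer, and let $n>K^2$ be a multiple of $K$. Put $u_i=K$ on $n/K$ samples, $u_i=1$ on another $n/K$, and $u_i=0$ elsewhere. Then $\beta_1=1+1/K$.

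By Lemma 1, with $D$ the first group, that whole group is rejected. All other samples are kept, since $\tau=n-n/K$ is feasible in (3). Thus $\beta_2=1/(K-1)$, and the residual magnitudes change by less than $\sqrt n<n/K$ in norm. With $\delta=\epsilon=1/K$, the algorithm stops with error $1/(K-1)>\epsilon$. Here $\gamma=2/K$ and $\alpha=1-1/K$, so $\kappa_\gamma/\zeta_\alpha=2/(K-1)$.

## 7 CONCLUSION

Heuristic hard thresholding never retains a residual larger than four times a suitable order statistic. When the fitted sets have at least $\alpha n$ samples and $5\kappa_\gamma<\zeta_\alpha$, this fact and the least squares formula give geometric recovery, up to the noise level, for RMFP with global consensus. No smaller absolute constant can replace 5. As in [1], no guarantee is claimed for majority voting, under which a factor can be fitted on samples that it has rejected.

## REFERENCES

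[1] *Robust Multi-Factor Personality Prediction with Correlated Data Corruption in Social Media.* Manuscript.

[2] Kush Bhatia, Prateek Jain, and Purushottam Kar. Robust regression via hard thresholding. In *Advances in Neural Information Processing Systems*, pages 721–729, 2015. arXiv:1506.02428.

[3] Yanyao Shen and Sujay Sanghavi. Learning with bad training data via iterative trimmed loss minimization. In *International Conference on Machine Learning*, 2019. arXiv:1810.11874.

[4] Xuchao Zhang, Liang Zhao, Arnold P. Boedihardjo, and Chang-Tien Lu. Robust regression via heuristic hard thresholding. In *Proceedings of IJCAI*, pages 3434–3440, 2017.

[5] Xuchao Zhang, Liang Zhao, Arnold P. Boedihardjo, and Chang-Tien Lu. Online and distributed robust regressions under adversarial data corruption. arXiv:1710.00904, 2017.

[6] Xuchao Zhang, Shuo Lei, Liang Zhao, Arnold P. Boedihardjo, and Chang-Tien Lu. Robust regression via online feature selection under adversarial data corruption. arXiv:1902.01729, 2019.

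[7] Jamie Haddock, Deanna Needell, Elizaveta Rebrova, and William Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. arXiv:2009.08089, 2020.
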